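# A Hilbert Space Proof and a Correction of the Scale-Space Limit Theorem for a Log-Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park and Huh (2013) stated that the local likelihood estimator of a log-variance function converges to a Gaussian process, jointly in location and in a bandwidth ranging over a fixed compact interval. We give a short proof of a corrected version. The estimator is a smooth function of two averages in a Hilbert space, so the implicit function theorem and the i.i.d. central limit theorem replace discretization, exponential inequalities and tightness calculations. We assume a regular kernel such as the Gaussian, a square integrable mean, a variance bounded away from zero, bounded conditional fourth moments, and a pilot bandwidth with $h_p\to0$ and $nh_p\to\infty$. Two corrections are needed. The original covariance is right for local constant fits and for constant variance, but not in general. Also, centering at the expectation given the design requires that expectation to exist. We ensure this by a logarithmic anti-concentration condition, which normal errors satisfy and which is necessary when the response is independent of the covariate. Without it, the same limit holds with another explicit centering.

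Key words: Asymptotics, Implicit function theorem, Local likelihood, Scale-space, SiZer, Variance function

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where $X$ has a density $f$ with support $[0,1]$. Write

$$Y_i=m(X_i)+\xi_i,\qquad v(u)=E(\xi_i^2\mid X_i=u),\qquad \kappa(u)=E(\xi_i^4\mid X_i=u),\tag{1.1}$$

where $m$ is the regression function. The function of interest is $s=\log v$. Yu and Jones (2004) estimated it by local likelihood. Park and Huh (2013) combined that estimator with the SiZer method of Chaudhuri and Marron (1999), which examines many bandwidths at once. Their Theorems 1 and 2 assert weak convergence of the resulting two-parameter process and of its supremum.

The model for such results is Chaudhuri and Marron (2000), who treated linear smoothers. Huckemann et al. (2016) obtained a version for circular density estimators. The log-variance estimator is nonlinear and is computed from estimated residuals. Park and Huh first linearize it, using a grid, truncation, Bernstein's inequality, uniform consistency of the pilot estimator and two convexity lemmas. They then check Lindeberg's condition and the tightness criterion of Bickel and Wichura (1971), and treat the supremum separately. We know of no other proof for this estimator. Germain and Roueff (2008) and Portier (2015) give general limit theorems for estimators indexed by a parameter. The latter requires uniform consistency and a Donsker condition, and it does not address estimated residuals or centering at an expectation.

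Our proof uses one Taylor expansion in a Hilbert space. Location and bandwidth enter only through a bounded linear map applied at the end, so uniformity in them needs no probabilistic argument. The pilot estimator is handled by a deterministic inequality valid for every design.

The original statement cannot be proved as printed, and we change it in two respects. First, we correct its covariance, which can be wrong for a local linear fit when $v$ is not constant. Second, for centering at the expectation we add an anti-concentration condition, since the original assumptions allow that expectation to be infinite. Section 3 demonstrates both defects. For the Gaussian kernel of the original paper, our other conditions follow from those stated or used there.

Several ingredients are borrowed. Differentiating an estimator as an implicit function of the empirical measure goes back to Reeds (1976) and Fernholz (1983). The embedding of measures in a reproducing kernel Hilbert space is described by Berlinet and Thomas-Agnan (2004). That a local likelihood fit with fixed bandwidth estimates the best local approximation is familiar from Hjort and Jones (1996). Our bound for the pilot adapts the covering argument of Stone (1977) and Devroye and Wagner (1980), and we treat squared residuals as quadratic forms, as do Ruppert et al. (1997).

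Section 2 defines the estimator and states the results. Section 3 gives two examples, and Section 4 discusses the scope of the argument. The proofs are in Section 5.

## 2 The log-variance estimator in scale-space

### 2.1 Local likelihood estimation

Fix compact intervals $H\subset(0,\infty)$ and $I\subset[0,1]$, and integers $0\le k\le p$. For $t=(h,x)\in\mathcal T=H\times I$ and a kernel $K$, put

$$K_t(u)=K\Big(\frac{u-x}{h}\Big),\qquad z(u)=(1,u,\ldots,u^p)^T.$$

For finite measures $\mu,\nu$ on $[0,1]$ and $\beta\in\mathbb R^{p+1}$, define

$$L_t(\beta;\mu,\nu)=\int K_t\,\beta^Tz\,d\nu+\int K_t\,\mathrm e^{-\beta^Tz}\,d\mu.\tag{2.1}$$

Let $\mathcal M(\mu,\nu)$ be the function that sends $t$ to the minimizer of (2.1). If there is no unique minimizer for some $t$, put $\mathcal M(\mu,\nu)\equiv0$.

Let $\widehat m$ be the local linear estimator of $m$ with kernel $K$ and pilot bandwidth $h_p$. Put $e_i=Y_i-\widehat m(X_i)$ and $\widehat R_i=e_i^2$. We write $E_X$ and $P_X$ for expectation and probability given the design. This is the sense of the expectation in Park and Huh (2013), whose proof and whose covariance (A.5) are both based on conditional moments. Set

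$$\nu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\quad \widehat\mu_n=\frac1n\sum_{i=1}^n\widehat R_i\delta_{X_i},\quad \bar\mu_n=E_X\widehat\mu_n,\quad d\nu_0=f\,du,\quad d\mu_0=vf\,du,$$

and

$$\widehat\beta=\mathcal M(\widehat\mu_n,\nu_n),\qquad \bar\beta=\mathcal M(\bar\mu_n,\nu_n),\qquad \beta_0=\mathcal M(\mu_0,\nu_0).$$

Up to terms free of $\beta$, the local log-likelihood of Park and Huh is $-nL_t(\beta;\widehat\mu_n,\nu_n)/2$, with the polynomial written in powers of $u$ instead of $u-x$. Their estimator of $s^{(k)}(x)$ is therefore

$$\widehat s_h^{(k)}(x)=\widehat\beta(t)^Tz^{(k)}(x).$$

We also put $\bar s_h^{(k)}(x)=\bar\beta(t)^Tz^{(k)}(x)$. This is the same fit computed from the expected squared residuals.

### 2.2 Asymptotic results

We use the following conditions.

(C.1) The kernel is continuously differentiable, $0\le K\le1$, $K(0)>0$, and $K(u)=O(u^{-4})$ as $|u|\to\infty$. The pilot bandwidth is nonrandom, with $h_p\to0$ and $nh_p\to\infty$.

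(C.2) $\inf_{[0,1]}v>0$ and $\sup_{[0,1]}\kappa<\infty$.

(C.3) $E\,m(X)^2<\infty$.

(C.4) For some $C,\alpha>0$ and all $0<r<1$,
$$Q(r):=\sup_{u\in[0,1],\,a\in\mathbb R}P(|Y-a|\le r\mid X=u)\le C\{\log(1/r)\}^{-\alpha}.$$

The scale of $K$ is immaterial, so (C.1) covers the Gaussian kernel and the pilot bandwidths of Park and Huh. Condition (C.2) follows from their (A.3) and (A.4), imposed on the support of $X$. Condition (C.3) follows from the uniform consistency of $\widehat m$ that they use in their (5.2). Only (C.4) is additional. It holds whenever $Y$ has a uniformly bounded conditional density, and in particular for normal errors under (C.2).

Define

$$J(t)=\int K_t\,zz^T\mathrm e^{-\beta_0(t)^Tz}\,vf\,du,\qquad W_t(u)=z^{(k)}(x)^TJ(t)^{-1}z(u)\,K_t(u)\,\mathrm e^{-\beta_0(t)^Tz(u)},\tag{2.2}$$

$$cov(t_1,t_2)=\int_0^1W_{t_1}W_{t_2}\,(\kappa-v^2)f\,du.\tag{2.3}$$

Lemma 1 shows that $J(t)$ is invertible.

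**Theorem 1** *Assume (C.1)–(C.3). There is a Gaussian random element $Z$ of $C(H\times I)$, with zero mean and covariance (2.3), for which the following hold.*

(i) *The process $\bar U_n(h,x)=n^{1/2}\{\widehat s_h^{(k)}(x)-\bar s_h^{(k)}(x)\}$ converges weakly to $Z$ in $C(H\times I)$.*

(ii) *If (C.4) also holds, then almost surely $E_X\widehat s_h^{(k)}(x)$ is finite on $H\times I$ for all large $n$, and*
$$U_n(h,x)=n^{1/2}\big[\widehat s_h^{(k)}(x)-E_X\{\widehat s_h^{(k)}(x)\}\big]$$
*converges weakly to $Z$ in $C(H\times I)$.*

The value given to $U_n$ when the expectation does not exist has no effect on the limit.

**Theorem 2** *Under (C.1)–(C.4), $\sup_{H\times I}|U_n|$ converges weakly to $\sup_{H\times I}|Z|$. Almost surely, $Z$ is continuous and its supremum is finite. Under (C.1)–(C.3) alone, the same holds with $\bar U_n$ in place of $U_n$.*

**Remark** The covariance in (A.5) of Park and Huh is (2.3) with $W_t$ replaced by their $\tilde W_{n,k}/2$. After changing the basis of polynomials, that weight is

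$$z^{(k)}(x)^T\Big(\int K_t\,zz^Tvf\Big)^{-1}z(u)K_t(u).\tag{2.4}$$

It equals $W_t$ whenever the polynomial $\beta_0(t)^Tz$ is constant. Thus, under (C.1)–(C.4), the original conclusions hold exactly as printed if $p=0$ or if $v$ is constant.

## 3 Examples

Both examples use the Gaussian kernel and a uniform design.

### 3.1 The covariance

Let $m=0$, $s(u)=au$ and $p=k=1$, with normal errors. Conditions (C.1)–(C.4) hold. So do (A.1)–(A.8) of Park and Huh, since their weights are smooth functions on a compact set. Here $\beta_0(t)^Tz=s$ and $\kappa-v^2=2v^2$.

Fix $t$. Let $\pi_a$ be the probability density on $[0,1]$ proportional to $K_t(u)\mathrm e^{au}$, with mean $\bar u_a$ and variance $\sigma_a^2$, and put

$$F(a)=2\sigma_a^{-4}\int_0^1(u-\bar u_a)^2\pi_a(u)^2\,du.$$

Inverting the $2\times2$ matrices shows that $v(u)W_t(u)=(u-\bar u_0)\pi_0(u)/\sigma_0^2$, while $v(u)$ times (2.4) is $(u-\bar u_a)\pi_a(u)/\sigma_a^2$. By Theorem 1, the limiting variance of $U_n(t)$ is therefore $F(0)$ for every $a$. The printed variance is $F(a)$.

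The substitution $y=a(1-u)$ and dominated convergence give

$$a^{-3}F(a)\longrightarrow2\int_0^\infty(y-1)^2\mathrm e^{-2y}\,dy=\frac12\qquad(a\to\infty).$$

Hence the printed variance can exceed the true one by an arbitrarily large factor. The discrepancy arises because Lemma 1 of Park and Huh expands the likelihood about the constant polynomial $s(x)$. For fixed $h$, the fit converges to $\beta_0(t)^Tz$ instead.

### 3.2 The expectation

Let $Y$ be independent of $X$. Suppose that, for one $n$, one design and one $t$, the minimizer $\widehat\beta(t)$ exists almost surely and $\widehat s_h^{(k)}(x)$ is integrable for $k=0,\ldots,p$. We show that (C.4) must hold.

If all $|Y_i-a|\le r$, then $\widehat R_i\le Cnr^2$ for every $i$. This follows from Lemma 2 below, because the pilot reproduces constants. The likelihood equation for the constant coefficient is

$$\sum_iK_t(X_i)=\sum_iK_t(X_i)\widehat R_i\,\mathrm e^{-\widehat\beta(t)^Tz(X_i)}.$$

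So $-\widehat\beta(t)^Tz(X_i)\ge\log\{1/(Cnr^2)\}$ for some $i$. Writing $|\cdot|$ for the $\ell^1$ norm, we obtain, for small $r$,

$$\infty>E_X|\widehat\beta(t)|\ge Q(r)^n\log\{1/(Cnr^2)\}.$$

This gives (C.4) with $\alpha=1/n$.

In this model, then, (C.4) is necessary for the original theorems to have a meaning for all $k\le p$. It does not follow from (A.1)–(A.8). These hold, and (C.4) fails, for any bounded continuous $Y$ with $P(|Y|\le r)=1/\log\log(1/r)$ for small $r$.

## 4 Discussion

The linearization and the limit law come from Lemma 1 and the first half of Section 5.2. The other lemmas settle two points that the original argument leaves open. Uniform consistency of $\widehat m$ does not by itself control an error of order $n^{-1/2}$, and Lemmas 2 and 3 supply that control. An expansion in probability cannot be integrated without a moment bound, and Lemma 4 supplies one.

No smoothness of $m$, $v$ or $f$ is used, and $f$ need not be bounded below. The pilot may bias the squared residuals by much more than $n^{-1/2}$. This does no harm because we expand about $\bar\mu_n$, which need only converge to $\mu_0$.

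As in the original theorems, $H$ is fixed and $h_p\to0$. We do not treat centering at the unconditional expectation, and we claim the necessity of (C.4) only in the setting of Section 3.2.

## 5 Appendix

We use two textbook results.

*Limit theorems in Hilbert space* (Ledoux and Talagrand, 1991, Chapters 7 and 10). Let $\zeta_i$ be i.i.d. in a separable Hilbert space with $E\|\zeta_1\|^2<\infty$. Their average converges almost surely to $E\zeta_1$. Moreover, $n^{-1/2}\sum_{i\le n}(\zeta_i-E\zeta_1)$ converges weakly to a centered Gaussian element with the covariance of $\zeta_1$.

*The implicit function theorem* (Dieudonné, 1969, Section 10.2). Let $\Psi(\beta,\theta)$ be a $C^q$ map of Banach spaces, $1\le q\le\infty$, that vanishes at $(\beta_0,\theta_0)$. Suppose that $\partial_\beta\Psi$ has a bounded inverse there. Then near $\theta_0$ there is a $C^q$ map $\mathcal B$ with $\mathcal B(\theta_0)=\beta_0$ and $\Psi(\mathcal B(\theta),\theta)=0$. Its derivative at $\theta_0$ is $-(\partial_\beta\Psi)^{-1}\partial_\theta\Psi$.

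### 5.1 Preparatory results

Let $\mathcal G$ be the separable Hilbert space of absolutely continuous functions on $[0,1]$ with square integrable derivative, under the inner product

$$\langle g_1,g_2\rangle=g_1(0)g_2(0)+\int_0^1g_1'g_2'.$$

The function $\varphi_u=1+\min(u,\cdot)$ satisfies $\langle\varphi_u,g\rangle=g(u)$ and $\|\varphi_u\|^2\le2$. We identify a finite measure $\mu$ with $\int\varphi_u\,d\mu(u)\in\mathcal G$, so that $\langle\mu,g\rangle=\int g\,d\mu$.

Give $\mathbb R^{p+1}$ the $\ell^1$ norm $|\cdot|$, so that $|\beta^Tz|\le|\beta|$ on $[0,1]$. Give $\mathbb B=C(\mathcal T,\mathbb R^{p+1})$ the supremum norm. The letter $C$ denotes constants that do not depend on $n$.

With $\log^-\tau=\max(0,-\log\tau)$, we have

$$y+R\,\mathrm e^{-y}\ge|y|-2\log^-\tau\qquad(y\in\mathbb R,\ R\ge\tau>0).\tag{5.1}$$

Indeed, the left side is at least $y$. It is also at least $y+2(\log\tau-y)$, because $\mathrm e^w\ge2w$ for all $w$.

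The function $L_t$ is convex, with Hessian $\int K_tzz^T\mathrm e^{-\beta^Tz}d\mu$. If it is coercive, that is, tends to infinity with $|\beta|$, this Hessian is positive definite. Otherwise $L_t$ would be affine along a null vector. The minimizer is then unique, and it is continuous in $t$ by the finite-dimensional implicit function theorem. Conversely, a convex function with a unique minimizer is coercive. Hence $\mathcal M(\mu,\nu)$ always belongs to $\mathbb B$.

**Lemma 1** *Assume (C.1) and (C.2). Then $J(t)$ is positive definite, and*
$$(D\omega)(t)=J(t)^{-1}\big\langle\omega,\,K_tz\,\mathrm e^{-\beta_0(t)^Tz}\big\rangle$$
*defines a bounded linear map $D:\mathcal G\to\mathbb B$. There is $\delta>0$ with the following property. If $\mu,\mu',\nu$ are finite measures with $\eta=\|\mu-\mu_0\|+\|\nu-\nu_0\|<\delta$ and $\|\mu'-\mu\|\le\delta$, then $\|\mathcal M(\mu,\nu)\|\le C$ and*

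$$\|\mathcal M(\mu',\nu)-\mathcal M(\mu,\nu)-D(\mu'-\mu)\|\le C(\eta+\|\mu'-\mu\|)\,\|\mu'-\mu\|.\tag{5.2}$$

*Proof.* By (5.1), $L_t(\beta;\mu_0,\nu_0)\ge\int K_t|\beta^Tz|f-C$. This is coercive, because $K_tf>0$ on a set of positive Lebesgue measure. Thus $\beta_0(t)$ is the unique minimizer, and $J(t)$ is positive definite and continuous on the compact set $\mathcal T$.

Consider the gradient of (2.1) as a map $\Psi:\mathbb B\times\mathcal G^2\to\mathbb B$,

$$\Psi(\beta,\mu,\nu)(t)=\langle\nu,K_tz\rangle-\big\langle\mu,K_tz\,\mathrm e^{-\beta(t)^Tz}\big\rangle.$$

The product rule and the bound $\sup|g|\le\sqrt2\|g\|$ give $\|g_1g_2\|\le C\|g_1\|\|g_2\|$. So $C(\mathcal T,\mathcal G)$ is a Banach algebra under an equivalent norm, and it contains $t\mapsto K_t$. The map $\Psi$ is built from bounded linear and bilinear maps and the exponential of this algebra. It is therefore $C^\infty$.

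At $(\beta_0,\mu_0,\nu_0)$, the map $\Psi$ vanishes and $\partial_\beta\Psi$ is multiplication by $J$. The implicit function theorem gives a $C^\infty$ solution $\mathcal B(\mu,\nu)$ on a ball $\|\mu-\mu_0\|+\|\nu-\nu_0\|<2\delta$, with $\partial_\mu\mathcal B(\mu_0,\nu_0)=D$. Shrink $\delta$ so that $\mathcal B$ and its first two derivatives are bounded on the ball, and so that the Hessian of $L_t$ at $\mathcal B(\mu,\nu)(t)$ stays positive definite for all $t$.

For measures in the ball, convexity then gives $\mathcal B=\mathcal M$. Finally, $\|\partial_\mu\mathcal B-D\|\le C(\eta+\|\mu'-\mu\|)$ on the segment from $(\mu,\nu)$ to $(\mu',\nu)$. Integrating along this segment proves (5.2). ■

Write the vector of pilot fitted values as $SY$, and put $A=\mathrm{Id}-S$. The fitted value at $X_i$ is unique because $K(0)>0$. A function on $[0,1]$ is identified below with its vector of values at the design points. On $\mathbb R^n$ we use the Euclidean norm, and for matrices the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$.

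**Lemma 2** *Let $K$ be as in (C.1). For every design in $[0,1]$, every $h_p>0$ and every Lipschitz function $g$,*

$$\|S\|\le C,\qquad \|S\|_F^2\le C(1+h_p^{-1}),\qquad \|Ag\|^2\le Cnh_p^2\,\mathrm{Lip}(g)^2,$$

*where $C$ depends only on $K$.*

*Proof.* Put $d_{ij}=(X_j-X_i)/h_p$ and $K_{ij}=K(d_{ij})$. Choose $c>0$ with $K\ge c$ on $[-c,c]$, and divide the line into bins of length $ch_p$.

For a bin with index set $N$, let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the vectors $(P(X_j))_{j\in N}$, where $P$ is a polynomial of degree at most one. Set $\lambda_i=\Pi_{ii}/c$ for $i\in N$. Since $\Pi$ has rank at most two, $\sum_{i\in N}\lambda_i\le2/c$. For every such $P$, the Cauchy–Schwarz inequality gives

$$P(X_i)^2\le\Pi_{ii}\sum_{j\in N}P(X_j)^2\le\lambda_i\sum_jK_{ij}P(X_j)^2.$$

Take $P$ to be the weighted least squares fit at $X_i$ to a vector $y$. A projection does not increase the weighted norm, so

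$$(Sy)_i^2\le\lambda_i\sum_jK_{ij}y_j^2.\tag{5.3}$$

Summing bin by bin and using the decay of $K$, we also have, for each $j$,

$$\sum_i\lambda_iK_{ij}(1+d_{ij}^2)\le C\sum_{l\in\mathbb Z}(1+l^2)^{-1}\le C.\tag{5.4}$$

The first claim follows by summing (5.3) over $i$. For the second, take $y_j=S_{ij}$ in (5.3) to get $\sum_jS_{ij}^2\le\lambda_i$, and note that at most $1+1/(ch_p)$ bins meet $[0,1]$. For the third, take $y_j=g(X_j)-g(X_i)$. Since $S$ reproduces constants,

$$(Ag)_i^2\le h_p^2\,\mathrm{Lip}(g)^2\lambda_i\sum_jK_{ij}d_{ij}^2.$$

Now sum over $i$ and apply (5.4). ■

Define

$$\Delta_n=\widehat\mu_n-\bar\mu_n,\qquad V_n=n^{-1/2}\sum_{i=1}^n\{\xi_i^2-v(X_i)\}\varphi_{X_i}.$$

**Lemma 3** *Under (C.1)–(C.3), almost surely,*

$$\eta_n:=\|\bar\mu_n-\mu_0\|+\|\nu_n-\nu_0\|\to0,\qquad E_X\|n^{1/2}\Delta_n-V_n\|^2\to0,\qquad E_X\|\Delta_n\|^2=O(n^{-1}).$$

*Proof.* The residual vector is $e=b+A\xi$, where $b=Am$. For Lipschitz $g$, Lemma 2 and the strong law give $\limsup\|b\|^2/n\le CE(m-g)^2(X)$. Such functions are dense in $L^2(f)$, so $\|b\|^2=o(n)$. Also $\|S\|_F^2=o(n)$, since $nh_p\to\infty$. Hence

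$$a_i:=b_i^2+\sum_jS_{ij}^2\quad\text{satisfies}\quad\frac1n\sum_ia_i\to0.\tag{5.5}$$

Because $v$ is bounded,

$$|E_X\widehat R_i-v(X_i)|=\Big|b_i^2-2S_{ii}v(X_i)+\sum_jS_{ij}^2v(X_j)\Big|\le C(a_i+a_i^{1/2}).$$

Thus $\bar\mu_n-n^{-1}\sum_iv(X_i)\varphi_{X_i}\to0$, and the strong law in $\mathcal G$ gives $\eta_n\to0$.

For $g\in\mathcal G$, let $\Gamma=\mathrm{diag}(g(X_i))$. Then

$$\sum_ig(X_i)(\widehat R_i-\xi_i^2)=b^T\Gamma b+2b^T\Gamma A\xi-\xi^T(S^T\Gamma A+\Gamma S)\xi.\tag{5.6}$$

Given the design, the $\xi_i$ are independent and centered. So, for any matrix $B$,

$$\mathrm{Var}_X(\xi^TB\xi)=\sum_iB_{ii}^2(\kappa-v^2)(X_i)+\sum_{i<j}(B_{ij}+B_{ji})^2v(X_i)v(X_j)\le C\|B\|_F^2.$$

As $\|A\|\le C$, the conditional variance of (5.6) is at most

$$C(\|\Gamma b\|^2+\|\Gamma S\|_F^2)=C\sum_ig(X_i)^2a_i.$$

Sum this over an orthonormal basis of $\mathcal G$, for which $\sum_gg(u)^2=\|\varphi_u\|^2\le2$. We obtain $E_X\|n^{1/2}\Delta_n-V_n\|^2\le Cn^{-1}\sum_ia_i\to0$. The last claim follows because $E_X\|V_n\|^2\le2\sup\kappa$. ■

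The final lemma is needed only for centering at the expectation.

**Lemma 4** *Under (C.1)–(C.4), almost surely, $\limsup_nE_X\|\widehat\beta\|^3<\infty$. Moreover, for all large $n$, the minimizer exists and is unique for all $t$ with $P_X$-probability one.*

*Proof.* Fix a design sequence for which Lemma 3 holds, and let $n$ be large. The matrices $\int K_tzz^Td\nu_n$ converge uniformly on $\mathcal T$ to a continuous positive definite limit. Hence there is $\epsilon\in(0,1)$ such that, for all $t$ and $\beta\ne0$,

$$\int K_t|\beta^Tz|\,d\nu_n\ge|\beta|^{-1}\int K_t(\beta^Tz)^2d\nu_n\ge3\epsilon|\beta|.$$

Let $\tau$ be the $\lceil\epsilon n\rceil$th smallest $\widehat R_i$, and suppose that $\tau>0$. Apply (5.1) to the terms with $\widehat R_i\ge\tau$. For the fewer than $\epsilon n$ remaining terms, use $\beta^Tz\ge|\beta^Tz|-2|\beta|$. This gives

$$L_t(\beta;\widehat\mu_n,\nu_n)\ge\epsilon|\beta|-2\log^-\tau,$$

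so $L_t$ is coercive. Put $R^*=n^{-1}\sum_i\widehat R_i$. Comparing the minimum with the value at the constant polynomial $\log(1+R^*)$ yields

$$\epsilon\|\widehat\beta\|\le1+\log(1+R^*)+2\log^-\tau.\tag{5.7}$$

Since $E_XR^*=\langle\bar\mu_n,1\rangle$ is bounded, so is $E_X\log^3(1+R^*)$. It remains to control $\tau$.

Fix an integer $d>3/\alpha$. Call $i$ regular if $\max_j|S_{ij}|\le1/(2d)$. By (5.5), all but $o(n)$ indices are regular. For a set $N$ of $d$ regular indices, the block $\mathrm{Id}-S_{NN}$ has an inverse of norm at most 2 on $\ell^\infty$. Given the $Y_j$ with $j\notin N$, the event $\max_{i\in N}|e_i|\le r$ therefore confines each $Y_i$, $i\in N$, to a fixed interval of length $4r$. Its probability is at most $Q(2r)^d$.

If $\tau\le r^2$, at least $\epsilon n/2$ regular indices have $|e_i|\le r$. Applying Markov's inequality to the number of sets $N$ for which the event occurs, we get

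$$P_X(\tau\le r^2)\le\binom nd\binom{\lceil\epsilon n/2\rceil}{d}^{-1}Q(2r)^d\le CQ(2r)^d.$$

By (C.4), $P_X(\log^-\tau\ge y)\le Cy^{-d\alpha}$ for $y\ge2$. Thus $\tau>0$ almost surely and $E_X(\log^-\tau)^3$ is bounded. The lemma follows from (5.7). ■

### 5.2 Proof of Theorems 1 and 2

**Proof of Theorem 1.** Fix a design sequence for which Lemma 3 holds, and take $n$ so large that $\eta_n<\delta$. Put

$$\rho_n=\widehat\beta-\bar\beta-D\Delta_n,\qquad\Omega_n=\{\|\Delta_n\|\le\delta\}.$$

Lemmas 1 and 3 and Chebyshev's inequality give

$$E_X\big(\|\rho_n\|1_{\Omega_n}\big)\le CE_X\big(\eta_n\|\Delta_n\|+\|\Delta_n\|^2\big)=o(n^{-1/2}),\qquad P_X(\Omega_n^c)=O(n^{-1}).\tag{5.8}$$

Together with Lemma 3, this shows that

$$n^{1/2}(\widehat\beta-\bar\beta)-DV_n\to0\quad\text{in }\mathbb B$$

in $P_X$-probability for almost every design. By bounded convergence, the same holds in unconditional probability.

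The summands of $V_n$ are i.i.d., centered and square integrable in $\mathcal G$. Hence $V_n$ converges weakly to a centered Gaussian element $V$ with

$$E\langle V,g_1\rangle\langle V,g_2\rangle=\int g_1g_2(\kappa-v^2)f.$$

The map that sends $\omega$ to the function $t\mapsto z^{(k)}(x)^T(D\omega)(t)=\langle\omega,W_t\rangle$ is bounded and linear from $\mathcal G$ to $C(\mathcal T)$. Therefore $\bar U_n$ converges weakly to $Z(t)=\langle V,W_t\rangle$, whose covariance is (2.3). This proves (i).

For (ii), use $\|\rho_n\|\le\|\widehat\beta\|+C+C\|\Delta_n\|$. By Hölder's inequality and Lemmas 3 and 4, for almost every design,

$$E_X\big(\|\rho_n\|1_{\Omega_n^c}\big)\le(E_X\|\widehat\beta\|^3)^{1/3}P_X(\Omega_n^c)^{2/3}+CP_X(\Omega_n^c)+C\delta^{-1}E_X\|\Delta_n\|^2=O(n^{-2/3}).$$

Combine this with (5.8). Since $E_X\Delta_n=0$ and $\bar\beta$ depends only on the design,

$$\|E_X\widehat\beta-\bar\beta\|=\|E_X\rho_n\|=o(n^{-1/2}).$$

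Thus $U_n-\bar U_n\to0$ uniformly on $\mathcal T$ almost surely, and (ii) follows from (i). ■

**Proof of Theorem 2.** The limit $Z$ takes its values in $C(H\times I)$, where the supremum norm is finite and continuous. Apply the continuous mapping theorem to Theorem 1. ■
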